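# LIPSCHITZIAN SOLUTIONS UNDER ARBITRARY CONVEX CONSTRAINTS AND QUASICONFORMAL GAUSS MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the continuous, strictly quasiconvex objective functions in $n\ge3$ variables whose minimizer over every convex set is locally Lipschitzian with respect to a translation of the set and a parameter in the objective. They are those which satisfy a uniform estimate for parallel half-spaces and whose level surfaces have uniformly quasiconformal Gauss maps. If the level surfaces are also strongly convex, the result extends, away from the unconstrained minimum, to regular weakly convex constraints of smaller curvature. In a Banach space of dimension at least three, the projection on each compact convex set is single-valued and Lipschitzian near that set if and only if the norm is strictly convex and smooth, with a quasisymmetric Gauss map. One Lipschitz constant then serves for all closed convex sets, and the space is isomorphic to a Hilbert space.

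**Key words.** stability, nonlinear programming, weak convexity, metric projection, quasiconformal mapping

**AMS subject classifications.** 90C31, 41A65, 30C65, 46C15

## 1. Introduction

This paper is concerned with the properties of an objective function that make constrained minimizers Lipschitzian. Let $U$ be an open subset of $\mathbb R^n$, $P$ a metric space and $Q$ a closed subset of $\mathbb R^m$. Cornet and Vial (1986) studied the problem

$$P(\alpha)\qquad \text{minimize } f(x,\alpha)\quad\text{subject to } g(x,\alpha)\in Q,\quad x\in U.$$

They proved that a local minimizer is Lipschitzian in $\alpha\in P$ when the data are twice differentiable, the constraint gradients are independent, $Q$ is weakly convex and a second order condition holds. When $Q$ is convex, no smoothness or polyhedrality of $Q$ is needed. In particular, one hypothesis on $f$ ensures the stability of

$$T(\alpha,b)\qquad \text{minimize } f(x,\alpha)\quad\text{subject to } x-b\in Q,\quad x\in U,$$

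for *every* closed convex $Q\subset\mathbb R^n$. We ask which functions $f$ have this property.

Informally, the answer for $n\ge3$ is that the size of the curvature of the level surfaces does not matter, but the ratios of the principal curvatures do. Apart from an estimate for half-spaces, the necessary and sufficient condition is that the Gauss maps of the level surfaces be uniformly quasiconformal. For example, for $s>1$, the function $(x_1^2+x_2^2)^{s/2}+x_3$ always has the property at the origin, while $|x_1|^s+|x_2|^s+x_3$ has it only for $s=2$. We assume only that $f$ is continuous and strictly quasiconvex, so the differentiability of the level surfaces is a conclusion. We also find the additional condition needed when $Q$ may rotate, and show that it allows nonlinear constraints and weakly convex sets.

One motivation of Cornet and Vial was the Lipschitz property of the Euclidean projection near a weakly convex set. We identify the norms on $\mathbb R^n$, $n\ge3$, which share this property. For convex sets we answer the same question in every Banach space of dimension at least three.

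We now relate these results to the literature. The sufficient conditions of Robinson (1980) and Cornet and Laroque (1987) also rest on second derivatives. Later work characterizes the stability of a given prox-regular problem by generalized second derivatives; see Levy, Poliquin and Rockafellar (2000) and Benko and Rockafellar (2024), (2026). That theory includes linear perturbations of the objective, and these force quadratic growth. The first function above has no quadratic growth on the half-space $x_3\ge0$ when $s>2$.

For projections in normed spaces, Phelps (1957) showed that the Lipschitz constant $1$ characterizes inner products in dimension at least three. Holmes and Kripke (1968) and Björnestål (1979) derived estimates from the smoothness and convexity of the norm. The Lipschitz property can fail already in dimension three; see Holmes and Kripke (1968) and, for gauges, Bárány, Hug and Schneider (2016). By Lindenstrauss (1964) and Lindenstrauss and Tzafriri (1971), a reflexive space with Lipschitzian projections on all closed subspaces is isomorphic to a Hilbert space. This does not tell which equivalent norms qualify, and we know of no earlier necessary and sufficient condition, even in $\mathbb R^3$.

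Our sufficiency proofs compare two solutions directly, as Cornet and Vial did. The link between quasiconformal gradients and a strong form of monotonicity is taken from Kovalev and Maldonado (2005) and Kovalev (2007). For necessity, we place infinitely many unstable configurations on the edges of one convex set. The example of Bárány, Hug and Schneider is also built from a sequence of segments.

The results are stated in §2 and proved in §3.

## 2. Statement of the main theorems and some consequences

We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the scalar product or a duality pairing.

**Assumptions A.0.**

(i) $n\ge3$, $U\subset\mathbb R^n$ is open and convex, $(P,d)$ is a metric space, and $(x^0,\alpha^0)\in U\times P$;

(ii) $f:U\times P\to\mathbb R$ is continuous;

(iii) $f((1-t)x+ty,\alpha)<\max\{f(x,\alpha),f(y,\alpha)\}$ whenever $x\ne y$ and $0<t<1$.

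Given (ii), assumption (iii) amounts to the uniqueness of the minimizer on every segment of $U$.

Let $S(x,\alpha)=\{y\in U\mid f(y,\alpha)\le f(x,\alpha)\}$, and let $N(x,\alpha)$ be the set of unit outer normals to this convex set at $x$. The pair $(x,\alpha)$ is *regular* if $x$ does not minimize $f(\cdot,\alpha)$ on $U$. Otherwise $N(x,\alpha)$ is the whole unit sphere. A closed convex set $Q$ is *admissible* if $x^0$ solves $T(\alpha^0,0)$.

**DEFINITION 1.** The Gauss map of a strictly convex $C^1$ hypersurface of $\mathbb R^n$ is *$K$-quasiconformal* if it belongs to $W^{1,n-1}_{\rm loc}$ and the principal curvatures satisfy $\kappa_{\max}\le K\kappa_{\min}$ almost everywhere.

Since this map is continuous and injective, the definition is the usual analytic one.

The following conditions refer to an open neighborhood $W$ of $(x^0,\alpha^0)$.

**Condition C.1.** At every regular pair in $W$, the set $N(x,\alpha)$ has a single element $\nu(x,\alpha)$. There is $K$ such that all the level surfaces
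$$\{x\mid (x,\alpha)\in W\text{ is regular},\ f(x,\alpha)=c\}$$
have $K$-quasiconformal Gauss maps.

**Condition C.2.** There is $M$ such that, for $(x,\alpha),(y,\beta)\in W$ and $\nu\in N(x,\alpha)\cap N(y,\beta)$,
$$|x-y|\le M\big[\,|\langle\nu,x-y\rangle|+d(\alpha,\beta)\big].$$

Condition (C.2) compares minimizers over parallel half-spaces. In the language of consumer theory, it says that demand is Lipschitzian in income and in $\alpha$, uniformly in prices.

**THEOREM 2.1.** *Under (A.0), the following statements are equivalent.*

(a) *For each compact admissible $Q$, the problem $T(\alpha,b)$ has a solution which is Lipschitzian in $(\alpha,b)$ on some neighborhood of $(\alpha^0,0)$.*

(b) *There are a constant $L$ and a neighborhood $V$ of $(\alpha^0,0)$ such that, for every admissible $Q$, the problem $T(\alpha,b)$ has a unique solution for $(\alpha,b)\in V$, and this solution is $L$-Lipschitzian on $V$.*

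(c) *Conditions (C.1) and (C.2) hold for some $W$.*

We turn to $P(\alpha)$, at a regular pair $(x^0,\alpha^0)$. Let $\nu^0=\nu(x^0,\alpha^0)$, and let $N_Q$ denote Clarke's normal cone. The next definition is the one used by Cornet and Vial (1986); see also Vial (1983).

**DEFINITION 2.** A closed set $Q$ is *weakly convex* at $q\in Q$, with constant $\rho\ge0$, if
$$\langle\lambda,y'-y\rangle\le\tfrac\rho2|\lambda|\,|y'-y|^2$$
for all $y,y'\in Q$ near $q$ and all $\lambda\in N_Q(y)$.

**Condition C.3.** There is $\kappa>0$ such that $\langle\nu(x,\alpha)-\nu(y,\alpha),x-y\rangle\ge\kappa|x-y|^2$ whenever $(x,\alpha),(y,\alpha)\in W$ and $f(x,\alpha)=f(y,\alpha)$.

Derivatives of $g$ are taken with respect to $x$, and a superscript $0$ denotes evaluation at $(x^0,\alpha^0)$.

**Assumption A.1.** The mappings $g$ and $Dg$ are locally Lipschitzian on $U\times P$, $D^2g$ exists and is continuous, and $Dg^0$ is onto.

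**Assumption A.2.** $Q$ is weakly convex at $g^0$ with constant $\rho$, and $\nu^0+(Dg^0)^*\lambda^0=0$ for some $\lambda^0\in N_Q(g^0)$.

**Assumption A.3.** For every unit vector $v$ orthogonal to $\nu^0$,
$$A(v):=\rho|\lambda^0|\,|Dg^0v|^2-\langle\lambda^0,D^2g^0(v,v)\rangle<\kappa .$$

**THEOREM 2.2.** *Assume (A.0), and let $(x^0,\alpha^0)$ be regular.*

(i) *Suppose that (C.1)–(C.3) and (A.1)–(A.3) hold. Then there is a neighborhood $U'$ of $x^0$ such that, for $\alpha$ near $\alpha^0$, $P(\alpha)$ has a unique minimizer $x(\alpha)$ in $U'$, and $x(\cdot)$ is Lipschitzian with $x(\alpha^0)=x^0$. At $x=x(\alpha)$ there is a unique multiplier $\lambda=\lambda(\alpha)$ with*
$$\nu(x,\alpha)+Dg(x,\alpha)^*\lambda=0,\qquad \lambda\in N_Q(g(x,\alpha)).\tag{2.1}$$
*For each $\gamma\in(0,1/K)$, it is Hölder continuous of order $\gamma$ near $\alpha^0$.*

(ii) *Conversely, suppose that for each admissible $Q$ the minimizer of $f(\cdot,\alpha)$ subject to $x+B(x-x^0)-b\in Q$ exists and is Lipschitzian in $(\alpha,B,b)$ near $(\alpha^0,0,0)$, where $B$ is an $n\times n$ matrix. Then (C.1)–(C.3) hold for some $W$.*

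The constraints in (ii) satisfy (A.1)–(A.3), with $\rho=0$, on an enlarged parameter space. Thus (C.1)–(C.3) are necessary and sufficient for the property in (ii).

*Remark 1.* Let $f(\xi,h)=u(\xi)+h$, with $u$ strictly convex on $\mathbb R^{n-1}$. Then (C.2) is automatic. Condition (C.1) holds for $u=|\xi|^s$, $s>1$, and (C.3) holds as well if $s\le2$. For $u=|\xi_1|^{3/2}+|\xi_2|^{3/2}$, conditions (C.2) and (C.3) hold at the origin but (C.1) fails. By Lemma 3.1 below, all three conditions hold for $u=\sum_k2^{-k}|\xi-\xi_k|^{3/2}$, where $(\xi_k)$ is dense in a ball. The gradient of this function is not Lipschitzian on any open subset of that ball.

*Remark 2.* With the constraint $x-b\in\{0\}$, the multiplier is $-\nu(b,\alpha)$. The functions $|\xi|^s+h$, $1<s<2$, then show that no Hölder order above $1/K$ can be guaranteed. Theorem 2.2 does not contain the whole theorem of Cornet and Vial, in which the constraints may compensate for a lack of quasiconvexity of $f$.

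We conclude this section with projections. Let $(X,\|\cdot\|)$ be a real Banach space with unit sphere $\Sigma$, and let $\pi_Q(a)$ be the set of points of $Q$ nearest to $a$. The norm is *smooth* if each $x\in\Sigma$ has a unique functional $Jx$ with $\|Jx\|=\langle Jx,x\rangle=1$. The Gauss map $J$ is *quasisymmetric* if there is a homeomorphism $\eta$ of $[0,\infty)$ such that, for $x,y,z\in\Sigma$,
$$\|x-y\|\le t\|x-z\|\quad\Longrightarrow\quad\|Jx-Jy\|\le\eta(t)\|Jx-Jz\|.$$

**THEOREM 2.3.** *Let $3\le\dim X\le\infty$. The following statements are equivalent.*

(a) *For each nonempty compact convex $Q$, $\pi_Q$ is single-valued and Lipschitzian on some neighborhood of $Q$.*

(b) *There is $L$ such that, for every nonempty closed convex $Q$, $\pi_Q$ is single-valued and $L$-Lipschitzian on all of $X$.*

(c) *The norm is strictly convex and smooth, and there is $\delta\in(0,1]$ such that*
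$$\langle Jx-Jy,x-y\rangle\ge\delta\|Jx-Jy\|\,\|x-y\|\qquad(x,y\in\Sigma).\tag{2.2}$$

(d) *The norm is strictly convex and smooth, and $J$ is quasisymmetric.*

*In finite dimension, "quasisymmetric" may be replaced by "quasiconformal" in (d). If these statements hold, they also hold for $X^*$, and $X$ is isomorphic to a Hilbert space with distortion at most $112(L+1)$.*

**COROLLARY 2.4.** *For a norm on $\mathbb R^n$, $n\ge3$, the following statements are equivalent.*

(a) *Whenever a closed set $Q$ is weakly convex at $q$, $\pi_Q$ is single-valued and Lipschitzian near $q$.*

(b) *The norm is strictly convex and smooth, $J$ is quasiconformal, and $J^{-1}$ is Lipschitzian.*

## 3. Proofs

We begin with four lemmas. A mapping $F$ is *$\delta$-monotone* if
$$\langle F(p)-F(q),p-q\rangle\ge\delta|F(p)-F(q)|\,|p-q|$$
for all $p,q$ in its domain. The first lemma is essentially due to Kovalev and Maldonado (2005) and Kovalev (2007). We include a short proof.

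**LEMMA 3.1.** *Let $u$ be a convex $C^1$ function on an open convex set $\Omega\subset\mathbb R^m$, $m\ge2$. Let $K\ge1$ and $\delta=2\sqrt K/(K+1)$.*

(a) *$\nabla u$ is $\delta$-monotone if and only if $u\in W^{2,1}_{\rm loc}$ and the eigenvalues of $D^2u$ satisfy $\lambda_{\max}\le K\lambda_{\min}$ almost everywhere. In that case $u\in W^{2,m}_{\rm loc}$.*

(b) *If $\nabla u$ is $\delta$-monotone, it is injective or constant.*

*Proof.* (a) By Kantorovich's inequality, which is sharp, a positive semidefinite matrix $H$ satisfies $\lambda_{\max}\le K\lambda_{\min}$ if and only if $\langle Hv,v\rangle\ge\delta|Hv||v|$ for all $v$. Differentiating and integrating along segments gives the equivalence for smooth $u$.

Both conditions define convex cones, so both pass from $u$ to its mollifications $u_\varepsilon$. If either holds, then on every closed ball $B\subset\Omega$,
$$\int_B|D^2u_\varepsilon|^m\le K^{m-1}\int_B\det D^2u_\varepsilon=K^{m-1}\operatorname{vol}\nabla u_\varepsilon(B),$$
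which stays bounded as $\varepsilon\to0$. Hence $u\in W^{2,m}_{\rm loc}$, and both conditions pass to the limit.

(b) Suppose that a fiber $Z$ of $\nabla u$ has two points. If $a,b\in Z$ and $r\in\Omega$ satisfy
$$\left|\frac{r-a}{|r-a|}+\frac{r-b}{|r-b|}\right|<2\delta,\tag{3.1}$$
then adding the monotonicity inequalities for $(r,a)$ and $(r,b)$, divided by $|r-a|$ and $|r-b|$, gives $r\in Z$. Thus $Z$ contains a neighborhood of the midpoint of its two points.

If $\operatorname{int}Z\ne\Omega$, there is a closed ball in $Z$ with a boundary point $r\notin\operatorname{int}Z$. Take $a,b$ on a great circle through $r$, close to $r$ and on opposite sides of it. Then (3.1) holds on a neighborhood of $r$, a contradiction. ∎

**LEMMA 3.2.** *Assume (A.0).*

(a) *$N$ has nonempty values and a closed graph, and $\langle\nu,y-x\rangle<0$ for $\nu\in N(x,\alpha)$ and $y\in S(x,\alpha)\setminus\{x\}$. Regular pairs form an open set. At such a pair, $N(x,\alpha)$ is a connected proper subset of the sphere.*

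(b) *Let $C$ be closed and convex, and $x\in C\cap U$. If $x$ minimizes $\langle\nu,\cdot\rangle$ on $C$ for some $\nu\in N(x,\alpha)$, then $x$ minimizes $f(\cdot,\alpha)$ on $C\cap U$. The converse holds if $(x,\alpha)$ is regular. A local minimizer on $C\cap U$ is the unique global one.*

(c) *Let $(y_k,\beta_k)\to(\bar x,\bar\alpha)\in U\times P$, $\alpha_k\to\bar\alpha$ and $b_k\to0$. Suppose that $y_k$ minimizes $f(\cdot,\beta_k)$ on $C_k\cap U$, with $C_k$ closed and convex. Then, for large $k$, $f(\cdot,\alpha_k)$ has a minimizer on $(C_k+b_k)\cap U$, and these minimizers tend to $\bar x$.*

*Proof.* By (A.0), the interior of $S(x,\alpha)$ is $\{f(\cdot,\alpha)<f(x,\alpha)\}$, and it contains every open segment with distinct endpoints in $S(x,\alpha)$. This gives the existence of normals and the strict inequality. At a regular pair the interior is nonempty and dense, so the normal cone is pointed. Each interior point also belongs to the interior of $S(x',\alpha')$ for $(x',\alpha')$ near $(x,\alpha)$. The rest of (a) follows. Part (b) follows from (a), from the separation of $C$ and $\operatorname{int}S(x,\alpha)$, and from (A.0)(iii).

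For (c), let $x_k$ minimize $f(\cdot,\alpha_k)$ on the intersection of $C_k+b_k$ with a small closed ball about $\bar x$. Comparison with $y_k+b_k$ shows that every cluster point $x$ of $(x_k)$ lies in $S(\bar x,\bar\alpha)$. If $(\bar x,\bar\alpha)$ is not regular, this gives $x=\bar x$. If it is regular, (b) and the closed graph give $\mu\in N(\bar x,\bar\alpha)$ with $\langle\mu,x-\bar x\rangle\ge0$, and again $x=\bar x$. So $x_k$ is eventually a local, hence a global, minimizer. ∎

We shall use two descriptions of the level surfaces near a regular pair $(\bar x,\bar\alpha)$. Let $\bar c=f(\bar x,\bar\alpha)$ and $\bar\nu\in N(\bar x,\bar\alpha)$. Take orthonormal coordinates $x=(\xi,h)\in\mathbb R^{n-1}\times\mathbb R$ with $\bar x=0$ and $\bar\nu=(0,1)$. A positive multiple of $(p,1)$ is said to have *slope* $p$.

*The dual chart.* For $(p,c,\alpha)$ near $(0,\bar c,\bar\alpha)$, the form $\langle p,\xi\rangle+h$ has a unique maximizer $Y(p,c,\alpha)$ on $\{f(\cdot,\alpha)\le c\}$. To see this, maximize within a small closed ball. As $(p,c,\alpha)\to(0,\bar c,\bar\alpha)$, the interior points of $S(\bar x,\bar\alpha)$ remain feasible, so the maximizers tend to $\bar x$ by Lemma 3.2(a). They are therefore global maximizers, they lie on the level $c$, and they are unique. The same argument shows that $Y$ is continuous. Its $\xi$-component $\Xi(\cdot,c,\alpha)$ is the gradient of the maximum value, which is a convex function of $p$.

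*The primal chart.* Suppose that $N(\bar x,\bar\alpha)=\{\bar\nu\}$. For small $t>0$ we have $f((0,-t),\bar\alpha)<\bar c<f((0,t),\bar\alpha)$. Hence, in a fixed small cylinder and for $(c,\alpha)$ near $(\bar c,\bar\alpha)$, the level surface is a graph $h=-u(\xi)$ over a fixed ball, where $u=u_{c,\alpha}$ is strictly convex. The subgradients of $u$ are the slopes of the normals, and they are uniformly small if the neighborhoods are small. The ratio of the extreme principal curvatures and the ratio of the extreme eigenvalues of $D^2u$ differ by a factor of at most $1+|\nabla u|^2$.

The next lemma produces a single unstable constraint set from a sequence of unstable pairs.

**LEMMA 3.3.** *Let $(x_k,\alpha_k)$ and $(y_k,\beta_k)$ tend to $(x^0,\alpha^0)$, with $x_k\ne y_k$. Let $\nu_k\in N(x_k,\alpha_k)$ and $\mu_k\in N(y_k,\beta_k)$ tend to a vector $\nu^0$, with $|\nu_k-\mu_k|\le|\nu_k-\nu^0|/k$. Suppose that there are vectors $e_k$, orthogonal to $\nu_k$ and $\mu_k$, such that*
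$$|x_k-y_k-e_k|+d(\alpha_k,\beta_k)=o(|x_k-y_k|).\tag{3.2}$$
*Then statement (a) of Theorem 2.1 is false.*

*Proof.* Take coordinates with $x^0=0$ and $\nu^0=(0,1)$. Along a subsequence, we construct a compact convex set $Q\subset\{h\ge0\}$ and points $a_k\to0$ such that $a_k$ and $a_k+e_k$ lie in $Q$ and minimize both $\langle\nu_k,\cdot\rangle$ and $\langle\mu_k,\cdot\rangle$ there.

If $\nu_k=\nu^0$ infinitely often, take a half-ball and $a_k=0$. Otherwise let $p_k,q_k$ be the slopes of $\nu_k,\mu_k$, and put $s_k=|p_k|$ and $r_k=10^{-k}$. After passing to a subsequence and renumbering,
$$0<s_{k+1}\le s_k/10,\qquad|p_k-q_k|\le s_k/10,\qquad|e_k|\le r_k/10 .$$
Set $a_k=r_k(-p_k/s_k,\ s_k/2)$, and let $Q$ be the closed convex hull of all the points $a_j$ and $a_j+e_j$.

At the two points of index $j$ we have $|\xi|\le1.1\,r_j$. Since $e_j\perp(p_j,1)$, we also have $h\ge0.4\,r_js_j$. So, for $p\in\{p_k,q_k\}$,
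$$\langle p,\xi\rangle+h\ge r_j(0.4\,s_j-1.21\,s_k).$$
The right side is positive if $j<k$, and is at least $-0.121\,r_ks_k$ if $j>k$. At the two points of index $k$ the form takes a common value, which is at most $-0.4\,r_ks_k$. Thus $Q$ has the required property.

Since $0\in Q$ and $\nu^0\in N(x^0,\alpha^0)$, the set $Q$ is admissible. Put $b_k=x_k-a_k-e_k$ and $b_k'=y_k-a_k$. By Lemma 3.2(b), $x_k$ solves $T(\alpha_k,b_k)$ and $y_k$ solves $T(\beta_k,b_k')$. Both translations tend to $0$, and $b_k-b_k'=x_k-y_k-e_k$. By (3.2), the solution is not Lipschitzian on any neighborhood of $(\alpha^0,0)$. ∎

**LEMMA 3.4.** *Assume (C.1) and (C.2), and let $(\bar x,\bar\alpha)\in W$ be regular. Let $(x,\alpha)$ and $(y,\beta)$ be close enough to $(\bar x,\bar\alpha)$, with normals $\nu$ and $\mu$, and put $z=x-y$. Let $y'$ be the point with normal $\mu$ on the level surface of $f(\cdot,\alpha)$ through $x$, and put $w=x-y'$. Then $w=0$ if $\nu=\mu$, and*
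$$\langle\nu-\mu,w\rangle\ge\delta|\nu-\mu|\,|w|,\tag{3.3}$$
$$|z-w|\le2M\big[\,|\langle\mu,z\rangle|+|\nu-\mu|\,|z|+d(\alpha,\beta)\big],\tag{3.4}$$
*where $\delta\in(0,1]$ depends only on $K$.*

*Proof.* The dual chart shows that $y'$ exists, is unique and is close to $\bar x$. Use a primal chart with $|\nabla u|\le1$. By (C.1) and Lemma 3.1(a), applied with $2K$, the mapping $\nabla u$ is $\delta_1$-monotone, where $\delta_1$ depends only on $K$.

Let $\xi,\xi'$ be the first components of $x,y'$, and let $p,q$ be the slopes of $\nu,\mu$. The numbers $\langle(p,1),w\rangle$ and $-\langle(q,1),w\rangle$ are nonnegative, and their sum is $\langle p-q,\xi-\xi'\rangle$. Hence
$$2^{-1/2}\langle p-q,\xi-\xi'\rangle\le\langle\nu-\mu,w\rangle\le\langle p-q,\xi-\xi'\rangle.\tag{3.5}$$
As $|\nu-\mu|\le|p-q|$ and $|w|\le\sqrt2\,|\xi-\xi'|$, we obtain (3.3) with $\delta=\delta_1/2$.

Next, $\langle\mu,w\rangle\le0\le\langle\nu,w\rangle$ gives $|\langle\mu,w\rangle|\le|\nu-\mu||w|$. Apply (C.2) to $(y',\alpha)$ and $(y,\beta)$:
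$$|z-w|\le M\big[\,|\langle\mu,z\rangle|+|\nu-\mu|(|z|+|z-w|)+d(\alpha,\beta)\big].$$
This implies (3.4) as soon as $M|\nu-\mu|\le1/2$. ∎

*Proof of Theorem 2.1.* Clearly (b) implies (a).

*(a) implies (c).* If (C.2) fails on every neighborhood, Lemma 3.3 applies to a subsequence of the offending pairs, with $\nu_k=\mu_k$ and with $e_k$ the orthogonal projection of $x_k-y_k$ on $\nu_k^\perp$. So (C.2) holds.

We claim that there are $W$ and $\delta>0$ with the following property. For each regular $(\bar x,\bar\alpha)\in W$ and each $\bar\nu\in N(\bar x,\bar\alpha)$, the mapping $\Xi=\Xi(\cdot,\bar c,\bar\alpha)$ is $\delta$-monotone on some ball about $0$.

If not, there are regular pairs $(\bar x_k,\alpha_k)\to(x^0,\alpha^0)$, with normals $\bar\nu_k$ tending to some $\nu^0$, for which $\Xi$ is not $(1/k)$-monotone on any ball about $0$. Work in the $k$th chart, on a ball of radius less than $1/k$ on which $|Y-\bar x_k|<1/k$. It contains points $p,q$ with
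$$0\le\langle\Xi(p)-\Xi(q),p-q\rangle<\tfrac1k|\Xi(p)-\Xi(q)|\,|p-q|.\tag{3.6}$$
The strict inequality survives small changes of $p$ and $q$. Since $n-1\ge2$, we may therefore assume that $[p,q]$ avoids the slope of $\nu^0$. By the triangle inequality, (3.6) also holds for one of the two halves of $[p,q]$. After enough bisections, the normals $\nu_k,\mu_k$ with slopes $p,q$ satisfy $|\nu_k-\mu_k|\le|\nu_k-\nu^0|/k$.

Let $x_k=Y(p)$ and $y_k=Y(q)$, and write $x_k-y_k=(\Delta\xi,\Delta h)$. This vector is nonzero by (3.6). Let $\zeta$ be the component of $\Delta\xi$ orthogonal to $p-q$, and let $e_k=(\zeta,-\langle p,\zeta\rangle)$. Then $e_k$ is orthogonal to both normals. By (3.6) and the definition of $Y$,
$$|\Delta\xi-\zeta|\le|\Delta\xi|/k,\qquad0\le\langle p,\Delta\xi\rangle+\Delta h\le\langle p-q,\Delta\xi\rangle .$$
Thus (3.2) holds with $\beta_k=\alpha_k$, and Lemma 3.3 contradicts (a). This proves the claim.

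Suppose that $N(\bar x,\bar\alpha)$ has more than one point, for a regular pair in $W$. Being connected, it has no isolated point. In the chart at any of its elements, $\Xi$ is then not injective near $0$, so it is constant there by Lemma 3.1(b). The maximum value is then constant too, and $Y\equiv\bar x$. Hence $N(\bar x,\bar\alpha)$ is open and closed in the sphere, which is impossible.

The level surfaces are therefore $C^1$. In the primal chart, $\Xi(\nabla u(\xi))=\xi$ near $0$, so $\nabla u$ is $\delta$-monotone near $0$. Lemma 3.1(a) now gives (C.1), with $K$ depending only on $\delta$.

*(c) implies (b).* By Lemma 3.2, there is a neighborhood $V_0\times B(0,r)$ of $(\alpha^0,0)$ on which, for every admissible $Q$, the solution $x(\alpha,b)$ exists, is unique and continuous, and satisfies $(x(\alpha,b),\alpha)\in W$. Moreover $x(\alpha,b)\to x^0$ as $(\alpha,b)\to(\alpha^0,0)$, uniformly in $Q$.

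First fix $\alpha$. Let $b,b'$ be close to a translation at which the solution is regular. Apply Lemma 3.4 to $x=x(\alpha,b)$ and $y=x(\alpha,b')$, and put $\Delta=b-b'$. Optimality gives $\langle\nu,z-\Delta\rangle\le0\le\langle\mu,z-\Delta\rangle$. Hence
$$\langle\nu-\mu,z\rangle\le|\nu-\mu||\Delta|,\qquad|\langle\mu,z\rangle|\le|\Delta|+|\nu-\mu||z|.$$
The first inequality and (3.3) give $\delta|w|\le|\Delta|+|z-w|$. With the second inequality and (3.4), this yields
$$\delta|z|\le|\Delta|+2|z-w|\le(1+4M)|\Delta|+8M|\nu-\mu||z|.$$
Locally $8M|\nu-\mu|\le\delta/2$, so $|z|\le L_1|\Delta|$ with $L_1=2(1+4M)/\delta$. On the closed set of translations at which the solution is not regular, $x(\alpha,\cdot)$ is constant. By continuity, it is $L_1$-Lipschitzian on all of $B(0,r)$.

Now fix $b$, and let $y=x(\beta,b)$, with $\alpha,\beta,b$ in smaller neighborhoods independent of $Q$. It suffices to find $y'$ such that
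$$y'=x(\alpha,b+y'-y),\qquad|y-y'|\le M(M+1)\,d(\alpha,\beta),\tag{3.7}$$
because then $|x(\alpha,b)-y|\le(L_1+1)|y-y'|$.

If $(x^0,\alpha^0)$ is regular, so are all the pairs involved. If it is not, $f(\cdot,\alpha)$ has an unconstrained minimizer $\hat x(\alpha)$ near $x^0$. Condition (C.2), with $\nu$ orthogonal to $\hat x(\alpha)-\hat x(\beta)$, shows that $\hat x$ is $M$-Lipschitzian. So, if $y=\hat x(\beta)$, we can take $y'=\hat x(\alpha)$.

It remains to treat a regular pair $(y,\beta)$, with normal $\mu$. Let $y'$ minimize $f(\cdot,\alpha)$ on the half-space $\langle\mu,\cdot-y\rangle\ge0$. By Lemma 3.2, $y'$ exists and is near $x^0$, and $\mu\in N(y',\alpha)$. This gives the first part of (3.7). Either $\langle\mu,y'-y\rangle=0$, or $y'=\hat x(\alpha)$ and
$$0\le\langle\mu,y'-y\rangle\le\langle\mu,\hat x(\alpha)-\hat x(\beta)\rangle\le Md(\alpha,\beta).$$
In both cases (C.2) gives the second part. ∎

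*Proof of Theorem 2.2.* (i) The treatment of the constraints follows Cornet and Vial (1986), and the existence argument goes back to Robinson (1982).

Let $x$ be a local minimizer of $P(\alpha)$, with $(x,\alpha)$ near $(x^0,\alpha^0)$. Near $x$, the feasible set misses the interior of $S(x,\alpha)$, whose boundary is $C^1$. So $-\nu(x,\alpha)$ is a Fréchet normal to the feasible set. Since $Dg$ is onto, (2.1) holds for a unique $\lambda$ (Rockafellar and Wets (1998, 6.7)), namely
$$\lambda=-(Dg\,Dg^*)^{-1}Dg\,\nu(x,\alpha).\tag{3.8}$$

Consider sequences $(x,\alpha)$ and $(y,\beta)$ of feasible pairs tending to $(x^0,\alpha^0)$; we omit the index. Suppose that $z=x-y\ne0$, that $d(\alpha,\beta)=o(|z|)$, and that $(x,\alpha,\lambda)$ satisfies (2.1). Apply Definition 2 to $g(x,\alpha)$ and $g(y,\beta)$, and expand $g(y,\alpha)$ about $x$. With $\nu=\nu(x,\alpha)$, we get
$$\langle\nu,z\rangle\le\tfrac12A(z)+\langle\lambda,g(y,\alpha)-g(y,\beta)\rangle+o(|z|^2).\tag{3.9}$$

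We first show that $x^0$ is a strict local minimizer of $P(\alpha^0)$. In the primal chart at $(x^0,\alpha^0)$, (C.3) and (3.5) give $\langle\nabla u(\xi),\xi\rangle\ge\kappa|\xi|^2$, hence $u(\xi)\ge\kappa|\xi|^2/2$. Suppose that feasible points $y=(\xi,h)\ne x^0$ of $S(x^0,\alpha^0)$ tend to $x^0$. By (3.9), with $x=x^0$ and $\alpha=\beta=\alpha^0$,
$$\tfrac\kappa2|\xi|^2\le\langle\nu^0,z\rangle\le\tfrac12A(z)+o(|z|^2).$$
A cluster point $v$ of $z/|z|$ is then orthogonal to $\nu^0$ and satisfies $A(v)\ge\kappa$, contrary to (A.3).

By (A.1) and the implicit function theorem, $P(\alpha)$ has feasible points which tend to $x^0$ as $\alpha\to\alpha^0$. Hence minimizers over a small closed ball about $x^0$ exist and tend to $x^0$. For $\alpha$ near $\alpha^0$ they satisfy (2.1).

If uniqueness or the Lipschitz property fails, there are sequences as above in which $(y,\beta)$ also satisfies (2.1), with normal $\mu$ and multiplier $\lambda'$. Inequality (3.9) and its counterpart for $(y,\beta)$ imply $\langle\nu^0,z\rangle=o(|z|)$. Add these two inequalities. By (A.1), the terms containing the multipliers have a sum of order $d(\alpha,\beta)(|\lambda-\lambda'|+|z|)$. By (3.8), $|\lambda-\lambda'|=O(|\nu-\mu|+|z|)$. Therefore
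$$\langle\nu-\mu,z\rangle\le A(z)+o(|z|^2)+o(|\nu-\mu||z|).\tag{3.10}$$
By (3.4), $w=z+o(|z|)$. Put $E=\langle\nu-\mu,w\rangle$. By (3.3) and (C.3),
$$E\ge\delta|\nu-\mu||w|,\qquad E\ge\kappa|w|^2 .$$
So (3.10) reads $(1-o(1))E\le A(z)$. We again obtain a unit vector $v\perp\nu^0$ with $A(v)\ge\kappa$, a contradiction.

Finally let $K'=1/\gamma>K$, and take a primal chart in which $K(1+|\nabla u|^2)\le K'$. Then $\nabla u$ is $\delta'$-monotone, with $\delta'=2\sqrt{K'}/(K'+1)$. So is the gradient of the restriction of $u$ to any two-dimensional plane. By Lemma 3.1, these planar gradients are $K'$-quasiconformal. They are uniformly bounded, so they are uniformly Hölder of order $1/K'$ on interior discs (Astala, Iwaniec and Martin (2009, §3.10)).

By $\delta'$-monotonicity, $|\nabla u(\xi)-\nabla u(\xi')|$ is at most $1/\delta'$ times its component along $\xi-\xi'$. Hence $|\nu-\mu|\le C|w|^\gamma$ in Lemma 3.4. By (3.4), $\nu(\cdot,\cdot)$ is Hölder of order $\gamma$, and by (3.8) so is $\lambda(\cdot)$.

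(ii) Taking $B=0$, Theorem 2.1 gives (C.1) and (C.2). Let $Q=\{x\mid\langle\nu^0,x-x^0\rangle\ge0\}$. For $B=\nu^0(\nu-\nu^0)^{T}$ and $b=t\nu^0$, the constraint is $\langle\nu,x-x^0\rangle\ge t$. A point $x$ near $x^0$ is the solution for $\nu=\nu(x,\alpha)$ and $t=\langle\nu,x-x^0\rangle$.

Let $y$ be a nearby point on the same level surface, with corresponding data $\mu,t'$. Then
$$\langle\nu-\mu,y-x^0\rangle\le t-t'\le\langle\nu-\mu,x-x^0\rangle .$$
The hypothesis therefore gives $|x-y|\le C|\nu-\mu|$. Together with (3.3), in which now $w=x-y$, this is (C.3). ∎

In infinite dimension we need a substitute for Lemma 3.3. For $e\ne0$, let $\pi_e$ be the projection on the line $\mathbb Re$.

**LEMMA 3.5.** *Let $X$ be strictly convex and smooth, with $\dim X\ge3$. If statement (a) of Theorem 2.3 holds, the mappings $\pi_e$ have a common Lipschitz constant.*

*Proof.* Each $\pi_e$ is continuous and homogeneous, and $\pi_e(a+te)=\pi_e(a)+te$. For $x\in\Sigma$, we have $\pi_e(x)=0$ if and only if $\langle Jx,e\rangle=0$. Put
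$$\operatorname{lip}\pi_e(a)=\limsup_{a'\to a}\frac{\|\pi_e(a')-\pi_e(a)\|}{\|a'-a\|}.$$

It suffices to find $L$ and a finite set $F\subset\Sigma$ such that $\operatorname{lip}\pi_e(x)\le L$ whenever $x\in\Sigma\setminus F$ and $\pi_e(x)=0$. Indeed, we then have $\operatorname{lip}\pi_e\le L$ outside finitely many subspaces of dimension at most two. A segment with an endpoint outside them meets them in a finite set, so $\pi_e$ is $L$-Lipschitzian on it. Such segments are dense.

Suppose that there are no such $L$ and $F$. Then there are pairwise independent $x_k\in\Sigma$ and vectors $e_k\in\Sigma$ with $\pi_{e_k}(x_k)=0$ and $\operatorname{lip}\pi_{e_k}(x_k)>k$. Let $\nu_k=Jx_k$, and let $Z$ be the closed span of all the $x_k$ and $e_k$. By strict convexity, the restrictions $\nu_k|_Z$ are pairwise independent. Since $Z$ is separable, we may assume that they converge weak* to some $\nu_\infty$.

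We construct segments $I_k=q_k+[-\varepsilon_k,\varepsilon_k]e_k$, with $(q_k)$ convergent and $0<\varepsilon_k\to0$, such that for every $k$
$$\sup\{\langle\nu_k,y\rangle\mid y\in I_j,\ j\ne k\}<\langle\nu_k,q_k\rangle.\tag{3.11}$$

If $\nu_\infty=0$, take $q_k=4^{-k}x_k$ and $\varepsilon_k=4^{-k}$, choosing the subsequence inductively so that $|\nu_k|\le4^{-k}/2$ on $I_1,\dots,I_{k-1}$. The later segments lie in the ball of radius $4^{-k}/2$, so (3.11) holds.

If $\nu_\infty\ne0$, Baire's theorem gives $a_1,a_2\in Z$ such that $\langle\nu_\infty,a_1\rangle\ne0$ and the vectors $\omega_k=(\langle\nu_k,a_1\rangle,\langle\nu_k,a_2\rangle)$ of $\mathbb R^2$ are pairwise independent. Then $\omega=\inf_k|\omega_k|>0$, and the unit vectors $\theta_k=\omega_k/|\omega_k|$ are distinct and convergent. After discarding at most one of them,
$$\gamma_k=\inf_{j\ne k}(1-\langle\theta_j,\theta_k\rangle)>0 .$$
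Put $q_k=\theta_k^1a_1+\theta_k^2a_2$ and $\varepsilon_k=\omega\gamma_k/2$. For $j\ne k$ we have $\langle\nu_k,q_k-q_j\rangle\ge\omega\max\{\gamma_j,\gamma_k\}$, and (3.11) follows.

The closed convex hull $Q$ of the segments is compact. Fix $k$ and let $a\to x_k$ in $X$. The norming functional of $a-\pi_{e_k}(a)$ vanishes at $e_k$. It tends to $\nu_k$ weak*, hence uniformly on $Q$. By (3.11), for $a$ close to $x_k$ it attains its maximum over $Q$ at every point of $I_k$. Consequently
$$\pi_Q(q_k+a/k)=q_k+\pi_{e_k}(a)/k$$
for $a$ close to $x_k$. Thus $\operatorname{lip}\pi_Q>k$ at a point within $1/k$ of $Q$, contrary to (a). ∎

*Proof of Theorem 2.3.* Clearly (b) implies (a).

*(a) implies (c).* The norm is strictly convex, since otherwise some segment would have nonunique nearest points at arbitrarily small distances. Let $E$ be a subspace of finite dimension at least three. Apply Theorem 2.1 in $E$, with $f=\|\cdot\|$, $x^0=0$ and $P$ a single point. The solution is $b+\pi_Q(-b)$, so we obtain:
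$$\text{the unit sphere of $E$ is $C^1$ and has a quasiconformal Gauss map.}\tag{3.12}$$
In particular $X$ is smooth, and Lemma 3.5 gives a common constant $L$ for the $\pi_e$.

Let $x\ne y$ be in $\Sigma$, and put $\nu=Jx$, $\mu=Jy$ and $w=x-y$. Since $\langle\mu,w\rangle\le0\le\langle\nu,w\rangle$,
$$D:=\langle\nu-\mu,w\rangle=|\langle\nu,w\rangle|+|\langle\mu,w\rangle|.$$
If $D\ge1$, then $\|\nu-\mu\|\|w\|\le4D$. Suppose that $D<1$. Then $\langle\nu+\mu,x\rangle\ge2-D>1$, so $\sigma:=\min\|\nu\pm\mu\|$ is at least $\|\nu-\mu\|/2$.

For nonzero $e\in\ker\nu\cap\ker\mu$ we have $\pi_e(x)=0$ and $\pi_e(y+e)=e$. Hence $\|e\|\le L\|w-e\|$, and so $\|w\|\le(L+1)\|w-e\|$. By the Hahn–Banach theorem, there is $\varphi=s\nu+t\mu$ with $\|\varphi\|\le1$ and $\|w\|\le(L+1)\langle\varphi,w\rangle$. The triangle inequality gives first $\big||s|-|t|\big|\le1$ and then $\sigma\min\{|s|,|t|\}\le2$. Thus $\max\{|s|,|t|\}\le4/\sigma$ and $\langle\varphi,w\rangle\le4D/\sigma$. This proves (2.2) with
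$$\delta=\frac1{8(L+1)}.\tag{3.13}$$

*(c) implies (b).* Let $q,q'$ be nearest points to $a,a'$ in a convex set $Q$, and put $z=q-q'$. If $a$ or $a'$ lies in $Q$, then $\|z\|\le2\|a-a'\|$. Otherwise write $a-q=sx$ and $a'-q'=ty$, with $x,y\in\Sigma$ and $s,t>0$, and put $w=t(x-y)$. Since $|s-t|\le\|a-a'\|$,
$$\|w+z\|=\|a-a'-(s-t)x\|\le2\|a-a'\|.\tag{3.14}$$
By (2.2) and (3.14),
$$\delta\|Jx-Jy\|\|w\|\le2\|Jx-Jy\|\|a-a'\|-\langle Jx-Jy,z\rangle.\tag{3.15}$$
Optimality gives $\langle Jx-Jy,z\rangle\ge0$. Also $w=0$ if $Jx=Jy$. So $\|w\|\le(2/\delta)\|a-a'\|$, and $\|z\|\le(2+2/\delta)\|a-a'\|$.

This proves (a), and hence (3.12). To obtain nearest points in all closed convex sets, we show that $X$ is isomorphic to a Hilbert space, and therefore reflexive.

Give a subspace $E$ as in (3.12) any Euclidean structure. Its Gauss map is differentiable almost everywhere. Being a nonconstant Sobolev mapping, it has a nonzero differential on a set of positive measure. At any point $x$ where the differential exists and is nonzero, let $H$ be the second fundamental form on $T=E\cap\ker Jx$. Rescale $H$ so that the maximum of $H(v,v)$ on $T\cap\Sigma$ is $1$, and let it be attained at $v_1$. Differentiating (2.2) along the sphere gives
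$$H(v,v)\ge\delta\|v\|\,H(v,v_1)\qquad(v\in T).$$
Let $v\in T\cap\Sigma$, with its sign chosen so that $H(v,v_1)\ge0$. For $v'=v+(\delta/4)v_1$, the last inequality gives $H(v',v')\ge3\delta^2/16$. By the triangle inequality for $\sqrt H$, it follows that $\sqrt{H(v,v)}\ge(\sqrt3-1)\delta/4\ge\delta/6$. Thus
$$(\delta/6)^2\|v\|^2\le H(v,v)\le\|v\|^2\qquad(v\in T).\tag{3.16}$$

The quadratic form $v+sx\mapsto H(v,v)+s^2$ on $E$ therefore lies between $(\delta^2/37)\|\cdot\|^2$ and $5\|\cdot\|^2$. Take the limit of these forms along an ultrafilter refining the inclusion order on the subspaces $E$. We obtain a quadratic form on $X$ with the same bounds. So $X$ is isomorphic to a Hilbert space, with distortion at most $\sqrt{185}/\delta<14/\delta$. By (3.13), which is valid for any $L$ as in (b), the distortion is at most $112(L+1)$.

*(c) implies (d).* We use the following fact: an odd $K$-quasiconformal homeomorphism $\phi$ of a Euclidean sphere of dimension at least two is quasisymmetric, with $\eta$ depending only on $K$ and the dimension. Indeed, $\phi$ is quasimöbius, and such a map is quasisymmetric, with quantitative bounds, once it sends three well separated points to well separated points (Väisälä (1985)). For orthogonal $x,y$, the cross ratio of $x,y,-x,-y$ bounds $|\phi(x)-\phi(y)|/|\phi(x)+\phi(y)|$ from above and below. So $x,y,-x$ are three such points.

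Any three points of $\Sigma$ lie in a three-dimensional subspace $E$. By (2.2), for $x,y\in E\cap\Sigma$, restriction to $E$ changes $\|Jx-Jy\|$ by a factor between $\delta$ and $1$. It is therefore enough to treat $E$, with $\eta$ depending only on $\delta$.

By John's theorem, $E$ has a Euclidean norm within a factor $\sqrt3$ of $\|\cdot\|$. By (3.12) and (3.16), its Gauss map is $(108/\delta^2)$-quasiconformal. The radial projections of the unit spheres of $E$ and $E^*$ on the Euclidean sphere are bi-Lipschitzian with absolute constants. The fact above now gives (d).

The same fact shows that a quasiconformal Gauss map is quasisymmetric when $\dim X<\infty$. Together with (3.12), this proves the assertion about finite dimension.

*(d) implies (c).* Let $x,y\in\Sigma$, $r=\|x-y\|>0$ and $D=\langle Jx-Jy,x-y\rangle$. The function $a\mapsto\|a\|-\langle Jx,a\rangle$ is nonnegative, and it is at most $D$ at $y$. By the variational principle of Ekeland (1974), there is $a$ with $\|a-y\|\le r/4$ such that $z=a/\|a\|$ satisfies $\|Jz-Jx\|\le4D/r$. As $\|z-y\|\le r/2$, we have $\|x-y\|\le2\|x-z\|$. Hence $\|Jx-Jy\|\le4\eta(2)D/r$, which is (2.2).

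Finally, under these conditions $X$ is reflexive, so $X^*$ is strictly convex and smooth with Gauss map $J^{-1}$. Inequality (2.2) is the same for $J$ and $J^{-1}$, so $X^*$ satisfies (c). ∎

*Proof of Corollary 2.4.* Assume (b). Then (2.2) holds, and $\|Jx-Jy\|\ge\kappa\|x-y\|$ on $\Sigma$ for some $\kappa>0$. Let $a,a'$ be near a point at which $Q$ is weakly convex. Choose any nearest points to them, and use the notation of (3.14); the case where $a$ or $a'$ lies in $Q$ is immediate, as before.

The functionals $Jx$ and $Jy$ are normal to $Q$ at the two nearest points. So $\langle Jx-Jy,z\rangle\ge-\rho'\|z\|^2$ for a fixed $\rho'>0$. Suppose that $\|w\|>(4/\delta)\|a-a'\|$. Then (3.14) gives $\|z\|\le2\|w\|$, and (3.15) gives
$$\frac{\delta\kappa}{2t}\|w\|^2\le\frac\delta2\|Jx-Jy\|\|w\|\le4\rho'\|w\|^2 .$$
This is impossible when the distance $t$ from $a'$ to $Q$ is small. Hence $\|z\|\le(2+4/\delta)\|a-a'\|$, which proves (a).

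Assume (a). Convex sets are weakly convex, so Theorem 2.3 gives all of (b) except the Lipschitz property of $J^{-1}$. Let $Q$ be the Euclidean unit sphere. For small $\varepsilon>0$, the mapping $v\mapsto\pi_Q((1-\varepsilon)v)$ of $Q$ into itself is continuous and close to the identity, hence onto.

Thus each $\nu\in Q$ is touched from inside by a ball of the norm $\|\cdot\|$ whose radius is at least a fixed $t_0>0$. After rescaling, the point $x\in\Sigma$ with Euclidean normal $\nu$ satisfies $\langle\nu,x-y\rangle\ge(t_0/2)|x-y|^2$ for all $y\in\Sigma$. Since $Jx=\nu/\langle\nu,x\rangle$, adding the inequalities for $x$ and $y$ gives $\langle Jx-Jy,x-y\rangle\ge\kappa\|x-y\|^2$ for some $\kappa>0$. So $J^{-1}$ is Lipschitzian. ∎
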